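# Additional Covariate Observations Remove the Curse of Dimensionality from Response Density Estimation in Multiple Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution estimators recover the density of the response in a multiple regression model at the parametric rate when the number $J$ of covariates is fixed. We determine what is possible for arbitrary $J$. The data are $N$ complete cases and $M$ further covariate vectors. The error density has Sobolev smoothness $\beta\ge1$, the covariates have an unknown subgaussian law satisfying a lower tail condition, and no sparsity is assumed. We show that, up to powers of $\log(NJ)$, the minimax mean integrated square error is

$$\frac1N\left[1+\left\{N\min\Big(1,\frac{J}{N+M}\Big)\min\Big(1,\frac JN\Big)^{\beta}\right\}^{1/(2\beta+2)}\right].$$

Without additional covariate observations, the parametric rate is lost beyond $J=N^{\beta/(\beta+1)}$. With $NJ$ of them it is restored, up to logarithms, even when $J$ is so much larger than $N$ that the regression coefficients cannot be estimated consistently. The proof rests on a new covering theorem for the set on which the characteristic function of a subgaussian vector is not small.

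## 1. Introduction

A kernel estimator of a density $f_Y$ based on $N$ observations of $Y$ generally has a mean integrated square error (MISE) of larger order than $N^{-1}$. Regression structure can close this gap. Suppose that

$$Y=X^T\alpha+\varepsilon, \tag{1}$$

where $X\in\mathbb R^J$ and $\varepsilon$ are independent. Then $f_Y$ is the convolution of the laws of $X^T\alpha$ and $\varepsilon$. It can be estimated by smoothing all sums of one fitted value and one residual, an idea that goes back to Frees [1].

Müller [2] obtained the parametric rate for parametric regression functions, allowing missing responses, and Li and Tu [3] studied semiparametric models. Støve and Tjøstheim [4] and Escanciano and Jacho-Chávez [5] treated nonparametric regression functions. For a scalar covariate, Schick and Wefelmeyer [6] constructed an efficient estimator.

Fitzpatrick, Loughman and Flitcroft [7] considered (1) with $N$ complete cases and $M$ additional observations of $X$. They drew two conclusions about the convolution estimator based on least squares. It escapes the curse of dimensionality, because its error is $O(N^{-1})$ for each $J$. Also, the benefit of increasing $M$ saturates at a level of order $N^{-1}$.

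In all these works the dimension is fixed. The cost of dimension and the value of the additional sample are then both hidden in constants. We ask how the risk depends on $N$, $M$ and $J$ together.

One might expect covariates to be useless when $J\gg N$, since there are then no reliable fitted values or residuals. Knowledge of the design is known to help with single functionals of a dense coefficient vector, such as the explained variance [8, 9, 10]. A density, however, involves the entire law of $X^T\alpha$.

The way out is a dichotomy. If the law of $X^T\alpha$ is very smooth, then so is $f_Y$, and no covariates are needed. If it is rough, then $\alpha$ is an exceptional direction for the law of $X$. We prove that such directions are few. The additional sample can list them, and the complete cases need only choose from the list.

Our contributions are the following.

1. We prove that within any ball of radius $R$, the set where the characteristic function of $X$ has modulus at least $\theta$ can be covered by $(J+2)^{CR^2}$ balls of radius $C\sqrt{\log(1/\theta)}$. The coordinates of $X$ may be dependent.
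2. We construct a low-rank extension of the convolution estimator and show that it attains the rate in the abstract.
3. We prove a lower bound that matches this rate, up to logarithms, for all $N$, $M$ and $J$.
4. We deduce how many additional covariate observations are necessary and sufficient for the parametric rate. For $J\ge N$ the number is $NJ$.

To our knowledge, these are the first minimax results for the response density in growing dimension.

The covering theorem has several relatives. Results on typical projections [11] show that non-Gaussian directions have small measure, whereas we need them to have small entropy. Inverse Littlewood–Offord theorems [12] give entropy bounds for independent coordinates, and the reverse Minkowski theorem [13] gives related counts for lattices. Our proof uses van Handel's subgaussian comparison theorem [14] and a coupling of Hua, Song and Tudose [15], together with two arguments adapted from quantum information theory.

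Section 2 gives the assumptions and the estimator. Section 3 proves the covering theorem and the two risk bounds. Section 4 describes the resulting dependence on $N$, $M$ and $J$, and Section 5 concludes. Appendices A and B contain the lemmas behind the covering theorem and the lower bound.

## 2. Screened low-rank convolution density estimator

We observe $N\ge3$ independent copies of $(X,Y)$ from (1), and $M\ge0$ further independent copies of $X$. Any intercept is absorbed into $\varepsilon$.

### 2.1. Notation

Put $L=N+M$, $\ell=\log(NJ)$, and

$$\delta^2=\min(1,J/N),\qquad \eta^2=\min(1,J/L),\qquad k_*=(N\eta^2\delta^{2\beta})^{1/(2\beta+2)}.$$

The characteristic function of a random vector $V$ is $\varphi_V$. The Euclidean norm is $|\cdot|$, and $B(w,r)$ is a closed ball. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the trace norm. If $H_{SS}$ denotes a principal submatrix of $H$, we set

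$$\|H\|_\star=\max_{S\ne\emptyset}|S|^{-1/2}\|H_{SS}\|.$$

The constants $c,C>0$ may change from line to line. They depend only on the numbers $\beta$ and $K$ below, and never on $J$.

### 2.2. Assumptions

Fix $\beta\ge1$ and $K\ge1$. Let $X^\circ=X-X'$, where $X'$ is an independent copy of $X$.

**(A)** $E\exp\{(u^TX)^2/K^2\}\le2$ for all unit vectors $u$, and $E\exp(\varepsilon^2/K^2)\le2$.

**(B)** $E\exp(-X^{\circ T}SX^\circ)\le\exp(-\operatorname{tr}S/K)$ whenever $0\preceq S\preceq I$.

**(C)** $|\alpha|\le1$, and $X^T\alpha$ has a density bounded by $K$.

**(D)** $\int(1+t^2)^\beta|\varphi_\varepsilon(t)|^2\,dt\le K$.

Assumption (B) prevents degeneracy of the design. It holds, for a suitable $K$, if $X^\circ$ has covariance bounded below and satisfies the Hanson–Wright inequality [16, 17]. Thus (A) and (B) cover well-conditioned linear images of vectors with independent standardized subgaussian coordinates. They also cover isotropic laws with the convex concentration property, including strongly log-concave ones.

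Some condition like (C) is needed, since $\alpha=0$ leaves an ordinary density estimation problem. Note that (C) gives $f_Y\le K$, and (D) gives $f_\varepsilon\le C$.

The minimax risk is

$$\mathcal R(N,M,J)=\inf_{\hat f}\ \sup\ E\int(\hat f-f_Y)^2,$$

where the supremum is over all $\alpha$ and all laws of $X$ and $\varepsilon$ satisfying (A)–(D).

### 2.3. Construction

Discard additional observations if necessary so that $M\le NJ$. This changes $1+k_*$ by at most a factor of two. Take disjoint subsamples $\mathcal D_1,\dots,\mathcal D_4$ of the complete cases, each of size $n=2\lfloor N/8\rfloor$. Let $\mathcal T=\{1,2,4,\dots,\bar T\}$, where $\sqrt N/\ell\le\bar T<2\sqrt N/\ell$. The constants $C_1,\dots,C_4$ below are chosen sufficiently large, in that order.

**Step 1: screening for rough directions.** Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals one for $1\le|t|\le2$ and vanishes unless $1/2\le|t|\le4$. Let $\check\omega$ be its inverse Fourier transform. For $T\in\mathcal T$, let $\Phi_T$ consist of the real functions

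$$\phi(s)=\int_{T/2\le|t|\le4T}h(t)e^{its}\,dt\quad\text{with}\quad|h|\le1\quad\text{and}\quad\sup|\phi|\le K\int|\check\omega|.$$

Let $\mathbb P$ denote the average over the $M$ additional covariate vectors and those in $\mathcal D_1$. Put $\zeta_T=C_1\ell^2(J+T^2)/L$ and

$$\hat\Omega_T=\Big\{a\in B(0,1):\ \mathbb P\Big[\phi(a^TX)-\frac{\phi(a^TX)^2}{2K}\Big]>\zeta_T\ \text{ for some }\phi\in\Phi_T\Big\}.$$

Let $\mathcal N_T$ be a maximal $C_2\sqrt\ell/T$-separated subset of $\hat\Omega_T\cup\{0\}$. Let $\mathcal N_0$ be a maximal $\delta$-separated subset of $B(0,1)$.

**Step 2: restricted least squares.** Pair the observations in $\mathcal D_2$ and take the difference $(X_i^\circ,Y_i^\circ)$ within each pair. For $T\in\mathcal T\cup\{0\}$, let $\hat\alpha_T$ minimize $\sum_i(Y_i^\circ-a^TX_i^\circ)^2$ over $a\in\mathcal N_T$.

**Step 3: low-rank convolution.** Given a pilot vector $a$ and a block $[b,b+W)$ of integer length, we estimate $\varphi_Y$ on the block as follows. For $t_0\in[b,b+1)$, put $t_j=t_0+j$ and

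$$\hat\Gamma_{jl}=\frac1n\sum_{(X,Y)\in\mathcal D_3}\exp\{it_j\,a^TX+it_l(Y-a^TX)\},\qquad0\le j,l<W.$$

Let $\tilde\Gamma$ be a nearest matrix to $\hat\Gamma$ in the norm $\|\cdot\|_\star$, among matrices of rank at most $d=\lceil C_3\ell\rceil$. Estimate $\varphi_Y(t_j)$ by $\tilde\Gamma_{jj}$, projected onto the unit disc.

When $a=\alpha$, the matrix $E\hat\Gamma$ has rank one. This is the factorization on which the usual convolution estimator relies. The higher rank absorbs the error in the pilot.

**Step 4: candidates and selection.** For $T\in\mathcal T$, candidate $T$ applies Step 3 with pilot $\hat\alpha_T$ on the single block $[0,2T)$. Candidate $0$ applies it with pilot $\hat\alpha_0$ on $1+\lfloor k_*\rfloor$ consecutive blocks of length $\lceil1/\delta\rceil$, starting at zero.

At the remaining frequencies in $[0,2\bar T)$, each candidate uses the empirical characteristic function of the responses in $\mathcal D_3$, set to zero where its modulus is at most $C_4\sqrt{\ell/N}$. At all other positive frequencies it uses zero. Extend by conjugate symmetry, invert the Fourier transform, and truncate the result to $[0,K]$.

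The estimator $\hat f_Y$ is the candidate $f$ that minimizes $\int f^2-2n^{-1}\sum_{\mathcal D_4}f(Y)$.

## 3. Theoretical Analysis

We begin with the theorem that makes screening effective.

**Theorem 3.1.** *Let $X$ satisfy (A) and (B). For all $w_0\in\mathbb R^J$, $R>0$ and $0<\theta\le1/2$, the set*
$$\{w\in B(w_0,R):|\varphi_X(w)|\ge\theta\}$$
*can be covered by at most $(J+2)^{CR^2}$ balls of radius $C\sqrt{\log(1/\theta)}$.*

*Proof.* Let $Z=X^\circ/C'$ and $\gamma\in(0,1/64]$ be as in Appendix A. Since $\varphi_Z(C'w)=|\varphi_X(w)|^2$, it suffices to prove the assertion for $Z$.

Put $r_0^2=\gamma^{-1}\log(9/\theta)$, and consider any ball $B(w,r)$ with $r\ge r_0$. Let

$$U=\{u:\ 1-\gamma\le|u|^2\le1,\ |\varphi_Z(w+ru)|\ge\theta\}.$$

Choose a maximal family $u_1,u_2,\dots$ in $U$ with pairwise inner products at most $\gamma$. Since $8e^{-\gamma r^2}<\theta$, Lemma A.5 shows that it has fewer than $(J+2)^{Cr^2}$ members.

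Each $u\in U$ has $u^Tu_j>\gamma$ for some $j$, and then $|u-\gamma u_j|^2\le1-\gamma^2$. Points with $|u|^2<1-\gamma$ lie in $B(0,\sqrt{1-\gamma^2})$. Hence $B(w,r)\cap\{|\varphi_Z|\ge\theta\}$ is covered by $(J+2)^{Cr^2}$ balls of radius $r\sqrt{1-\gamma^2}$.

Starting from $B(w_0,R)$, repeat this until the radius is below $r_0$. The squares of the successive radii sum to at most $R^2/\gamma^2$, which gives the stated count. ∎

The order $R^2\log J$ of the entropy cannot be improved. For independent random signs, $|\varphi_X|=1$ on $\pi\mathbb Z^J$. When $C\le R\le J^{1/4}$, this lattice has $J^{cR^2}$ points in $B(0,R)$ that are $cR$-separated.

For the upper bound on the risk we may assume $N\ge C\ell^{10}$ with $C$ large, since otherwise the zero estimator satisfies Theorem 3.5. The next three lemmas are stated under this assumption and (A)–(D). Define

$$\Omega_T=\{a\in B(0,1):|\varphi_X(ta)|\ge(NL)^{-1}\text{ for some }t\in[T/2,4T]\},$$

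$$e_T=\int_{T\le|t|\le2T}|\varphi_X(t\alpha)|^2\,dt.$$

**Lemma 3.2.** *Fix $T\in\mathcal T$. With probability at least $1-N^{-2}$, we have $\hat\Omega_T\subset\Omega_T$, and also $\alpha\in\hat\Omega_T$ if $e_T>40\zeta_T$.*

*Proof.* Write $\phi$ for $\phi(a^TX)$, and put $F=\phi-\phi^2/(2K)$. Then $|F|\le C|\phi|\le C$. For fixed $(a,\phi)$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$|\mathbb PF-EF|\le E\phi^2/(4K)+Cx/L.$$

We make this uniform in $(a,\phi)$. By (A), $P(|X|>D)\le L^{-4}$ for $D=C\sqrt{J\ell}$. Every $\phi\in\Phi_T$ satisfies $|\phi^{(m)}|\le7T(4T)^m$. On $[-D,D]$ it is therefore within $1/L$ of its Taylor polynomial of degree $m=\lceil C(TD+\ell)\rceil$.

These polynomials lie in a ball of constant radius in a normed space of dimension $m+1$, which has a $1/L$-net of size $(CL)^{m+1}$. Take also a $1/(LT^2D)$-net for $a$. The functions $x\mapsto\phi(a^Tx)$ on $B(0,D)$ then have a $C/L$-net in the supremum norm, with log-cardinality at most $C\ell(m+J)\le C\ell^2(J+T^2)$. A union bound shows that, with the stated probability,

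$$|\mathbb PF-EF|\le E\phi^2/(4K)+\zeta_T/2\qquad\text{for all }a,\phi. \tag{2}$$

If $a\in\hat\Omega_T$, then (2) gives $E\phi>\zeta_T/2\ge7/L$ for some $\phi\in\Phi_T$. If $a\notin\Omega_T$, then $|E\phi|\le7T/(NL)\le7/L$ for all such $\phi$. This proves the inclusion.

For the second claim, take $a=\alpha$ and $h(t)=(2\pi)^{-1}\omega(t/T)\overline{\varphi_X(t\alpha)}$. The corresponding $\phi$ is the convolution of the density of $X^T\alpha$ with $T\check\omega(T\,\cdot)$, so it belongs to $\Phi_T$. We have $E\phi\ge e_T/(2\pi)$. By (C) and Plancherel's identity, $E\phi^2\le KE\phi$. Thus (2) gives $\mathbb PF\ge e_T/(8\pi)-\zeta_T/2$, which exceeds $\zeta_T$ when $e_T>40\zeta_T$. ∎

**Lemma 3.3.** *Each of the following holds with probability at least $1-2N^{-2}$:*

1. $|\hat\alpha_0-\alpha|\le C\sqrt\ell\,\delta$;
2. $|\hat\alpha_T-\alpha|\le C\sqrt\ell/T$, *for any fixed $T\in\mathcal T$ with $e_T>40\zeta_T$.*

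*Proof.* We use the standard local entropy argument for least squares. For $a\in B(0,1)$ and $\xi=\alpha-a$, let $Q(a)$ be the average of $(\xi^TX_i^\circ)^2+2\varepsilon_i^\circ\xi^TX_i^\circ$, where $\varepsilon_i^\circ$ are the differenced errors. Step 2 minimizes $Q$.

By (A), (B) and Jensen's inequality, $|\xi|^2/K\le EQ(a)\le C|\xi|^2$. Each summand has subexponential norm at most $C|\xi|$. Therefore

$$P\{|Q(a)-EQ(a)|>r^2/(2K)\}\le2e^{-cNr^2}\qquad(|\xi|\le r\le2). \tag{3}$$

Let $r_0\ge C\sqrt{\ell/N}$. Suppose that a fixed set $\mathcal N\subset B(0,1)$ meets $B(\alpha,r_0)$ and satisfies

$$|\mathcal N\cap B(\alpha,r)|\le e^{cNr^2/8}\qquad(r\ge r_0), \tag{4}$$

with $c$ as in (3). We claim that the minimizer over $\mathcal N$ is within $Cr_0$ of $\alpha$ with probability at least $1-N^{-2}$.

This is trivial if $r_0\ge2$. Otherwise, sum (3) over the points of $\mathcal N$ in the shells $2^jr_0<|\xi|\le2^{j+1}r_0$, and apply it once more to a point in $B(\alpha,r_0)$. With the stated probability, all points in the shells have $Q(a)\ge|\xi|^2/(2K)$, while the last point has $Q(a)\le Cr_0^2$. The claim follows.

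For the first assertion take $r_0=C\sqrt\ell\,\delta$. The case $J>N$ is trivial. For $J\le N$, a volume comparison gives $|\mathcal N_0\cap B(\alpha,r)|\le(1+2r/\delta)^J\le e^{2N\delta r}$, which implies (4).

For the second, condition on the screening sample and assume the event of Lemma 3.2. Then $\mathcal N_T\subset\Omega_T$, and $\mathcal N_T$ meets $B(\alpha,r_0)$ for $r_0=C_2\sqrt\ell/T$.

The functions $t\mapsto\varphi_X(ta)$ are $C$-Lipschitz. Hence there is a grid of at most $e^{C\ell}$ points in $[T/2,4T]$ such that each $a\in\Omega_T$ has $|\varphi_X(ta)|\ge(2NL)^{-1}$ at some grid point. Apply Theorem 3.1 to $B(t\alpha,tr)$ for each grid point $t$. This covers $\Omega_T\cap B(\alpha,r)$ by $\exp\{C\ell(1+T^2r^2)\}$ balls of radius $C\sqrt\ell/T$.

If $C_2$ is large, each ball contains at most one point of $\mathcal N_T$. Since $Tr_0\ge1$, $T^2\le4N/\ell^2$ and $\ell$ is large, (4) follows. ∎

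**Lemma 3.4.** *Let $W\le4\sqrt N$, and let $a$ be fixed with $|a-\alpha|\le C\sqrt\ell/W$. If $C_3$ is large enough, the estimate $\hat\varphi$ of Step 3 satisfies*
$$E\int_b^{b+W}|\hat\varphi-\varphi_Y|^2\le C\ell^{10}/N.$$

*Proof.* Fix $t_0$. Put $\xi=\alpha-a$, $U=a^TX$, $V=Y-U$ and $\Gamma=E\hat\Gamma$. Then $\Gamma_{jj}=\varphi_Y(t_j)$, and

$$\Gamma_{jl}=\varphi_\varepsilon(t_l)\,E\big[e^{it_jU+it_0\xi^TX}e^{il\xi^TX}\big].$$

Replace the last exponential by its first $d$ Taylor terms. This gives a matrix $\Gamma'$ of rank at most $d$, with

$$|\Gamma_{jl}-\Gamma'_{jl}|\le E|W\xi^TX|^d/d!\le(C\sqrt{\ell/d})^d\le N^{-2}.$$

The matrix $H=\tilde\Gamma-\Gamma'$ has rank at most $2d$, and $\|H\|_\star\le2\|\hat\Gamma-\Gamma'\|_\star$. If $S$ indexes its $m$ largest diagonal entries in modulus, then

$$\sum_{j\in S}|H_{jj}|\le\|H_{SS}\|_1\le2d\sqrt m\,\|H\|_\star.$$

So the $m$th largest is at most $2d\|H\|_\star/\sqrt m$. Squaring and summing over $m$ gives

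$$\sum_j|\tilde\Gamma_{jj}-\varphi_Y(t_j)|^2\le C\ell^3\big(\|\hat\Gamma-\Gamma\|_\star^2+N^{-3}\big). \tag{5}$$

Let $z\in\mathbb C^{2W}$ have entries $e^{it_jU}$ and $e^{-it_jV}$, so that $\Gamma$ is an off-diagonal block of $Ezz^*$. We claim that $\|Ezz^*\|\le C\ell^{3/2}$.

Let $p(s)=\sum_{j<W}p_je^{ijs}$ with $\sum|p_j|^2=1$. Then $|p|^2\le W$, and the averages of $|p|^2$ and $|pp'|$ over a period are at most $1$ and $W$. Outside an event of probability $1/N$, we have $|X^T\alpha|\le C\sqrt\ell$ and $|\xi^TX|\le h=C\ell/W$. In that case,

$$|p(U)|^2\le|p(X^T\alpha)|^2+2\int_{-h}^h|pp'|(X^T\alpha+v)\,dv.$$

By (C), $E|p(U)|^2\le C\sqrt\ell(1+hW)+W/N\le C\ell^{3/2}$. The same argument applies to $V=\varepsilon+\xi^TX$, using the bounded density of $\varepsilon$. This proves the claim.

We now use an inequality of Rudelson and Vershynin [18]; see also [19, Lemma 12.36]. If $z_1,\dots,z_n\in\mathbb C^{q}$ have entries bounded by one, $m\le n$, and $\sigma_i$ are independent random signs, then

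$$E\max_{|S|\le m}\Big\|\sum_i\sigma_i(z_iz_i^*)_{SS}\Big\|\le C\sqrt m\,\log^2(2nq)\max_{|S|\le m}\Big\|\sum_i(z_iz_i^*)_{SS}\Big\|^{1/2}.$$

Let $z_i$ be the copies of $z$ in $\mathcal D_3$, and put

$$D_m=\max_{|S|\le m}\Big\|\Big(n^{-1}\sum_iz_iz_i^*-Ezz^*\Big)_{SS}\Big\|.$$

Symmetrization and the Kahane–Khintchine inequality give $ED_m^2\le C(m\ell^4/N)(\ell^{3/2}+ED_m)$. For $m\le4W$, this implies $ED_m^2\le Cm\ell^{11/2}/N$.

Finally, $\|\hat\Gamma-\Gamma\|_\star^2\le\sum_m2D_{2m}^2/m$, where $m$ runs over the powers of two up to $2W$. Hence $E\|\hat\Gamma-\Gamma\|_\star^2\le C\ell^{13/2}/N$. Insert this in (5) and integrate over $t_0\in[b,b+1)$. ∎

We can now bound the risk.

**Theorem 3.5.** *For all $N\ge3$, $M\ge0$ and $J\ge1$,*
$$\mathcal R(N,M,J)\le C\ell^{10}\,\frac{1+k_*}{N}.$$

*Proof.* Put $k=1+\lfloor k_*\rfloor$ and $T_0=k\lceil1/\delta\rceil$. Let $T_*$ be the largest $T\in\mathcal T$ with $e_T>40\zeta_T$, if there is one. Let $f_*$ be candidate $T_*$ if $T_*$ exists and $2T_*>T_0$, and candidate $0$ otherwise. This choice of index does not depend on the data.

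By Lemmas 3.3 and 3.4, the low-rank blocks contribute at most $Ck\ell^{10}/N$ to the MISE of $f_*$. This includes the failure event of Lemma 3.3, because every candidate has squared $L^2$ norm at most $CN$.

Every thresholded frequency lies in a band $[T,2T)$ with $T\in\mathcal T$, $2T>T_0$ and $e_T\le40\zeta_T$. Since also $e_T\le2\pi K$ by (C), such a band has $e_T\le C\ell^2(\eta^2+T^2/L)$.

By Hoeffding's inequality, the mean square error at a thresholded frequency is at most

$$C\min\{\ell/N,|\varphi_Y(t)|^2\}+CN^{-2}\le C\sqrt{\ell/N}\,|\varphi_\varepsilon(t)\varphi_X(t\alpha)|+CN^{-2}.$$

By (D) and the Cauchy–Schwarz inequality, the first term on the right integrates over the band to at most $C\sqrt{\ell/N}\,T^{-\beta}\sqrt{e_T}$. Summing over bands and using $\beta\ge1$ gives a total of at most

$$C\ell^{3/2}N^{-1/2}\big(\eta T_0^{-\beta}+\ell L^{-1/2}\big)\le C\ell^{5/2}k/N.$$

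Here we used $\eta T_0^{-\beta}\le\eta\delta^\beta k^{-\beta}\le kN^{-1/2}$. The frequencies set to zero beyond $2\bar T$ contribute at most $K\bar T^{-2}\le C\ell^2/N$. Truncation to $[0,K]$ does not increase the error. Thus $E\|f_*-f_Y\|_2^2\le Ck\ell^{10}/N$.

It remains to account for selection. Let $\mathbb G$ denote the average over $\mathcal D_4$ minus the expectation. By the definition of $\hat f_Y$,

$$\|\hat f_Y-f_Y\|_2^2\le\|f_*-f_Y\|_2^2+2\mathbb G(\hat f_Y-f_*).$$

For each of the at most $C\ell$ candidates $f$, the variable $(f-f_*)(Y)$ is bounded by $K$ and has variance at most $K\|f-f_*\|_2^2$. By Bernstein's inequality, with probability at least $1-C\ell e^{-x}$ all candidates satisfy

$$2\mathbb G(f-f_*)\le\tfrac14\|f-f_*\|_2^2+Cx/N.$$

On this event, $\|\hat f_Y-f_Y\|_2^2\le3\|f_*-f_Y\|_2^2+Cx/N$. Integrating over $x$ completes the proof. ∎

For the lower bound we use designs that are Gaussian except in one hidden direction, as in [20, 21]. Here the hidden direction is $\alpha$ itself, so the responses also carry information about it.

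**Theorem 3.6.** *If $K$ is sufficiently large in terms of $\beta$, then for all $N\ge3$, $M\ge0$ and $J\ge1$,*
$$\mathcal R(N,M,J)\ge c\,\ell^{-3-\beta}\,\frac{1+k_*}{N}.$$

*Proof.* Let $v$ be a unit vector. Take $X$ standard normal, $\alpha=v$, and $\varepsilon$ normal with variance one and mean $0$ or $N^{-1/2}$. Le Cam's two-point bound gives $\mathcal R\ge c/N$.

Fix a large constant $C_*$ depending on $\beta$. By the bound just proved, we may assume $k_*\ge C\ell$, with $C$ large in terms of $C_*$. Then $\min(N,J)\ge k_*^4$ and $L\le NJ$. Put

$$k=\lfloor k_*\rfloor,\quad\Delta=\frac{C_*\sqrt\ell}{\delta},\quad a=\frac{\eta}{C_*\sqrt\ell},\quad b=(k\Delta)^{-\beta},\quad\nu=\frac{c_0}{\sqrt{k\ell}}.$$

For $\tau\in\{-1,1\}^k$, let

$$\phi_\tau(s)=2\nu\sum_{j=1}^k\tau_j\sin(j\Delta s).$$

By the Salem–Zygmund inequality, the expected supremum of $|\sum_j\tau_j\sin(js)|$ for random signs is $O(\sqrt{k\log(2k)})$. So for a small absolute constant $c_0$, the set $\Theta=\{\tau:\sup|\phi_\tau|\le1/2\}$ has at least $2^{k-1}$ elements. Fix $\tau^0\in\Theta$.

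Draw $\tau$ uniformly from $\Theta$. Independently, draw

$$\alpha\sim\mathrm N\big(v/2,\ I/\{100(N+J)\}\big).$$

Let $X$ and $\varepsilon$ have densities $1+a\phi_{\tau^0}(\alpha^Tx)$ and $1+b\phi_\tau(e)$ with respect to the standard normal laws. These are probability densities because the perturbations are odd. By Markov's inequality, $1/4\le|\alpha|\le3/4$ with probability at least $0.84$.

We check (A)–(D) for such $\alpha$. Both density ratios lie in $[1/2,3/2]$, which gives (A) and (C). For standard normal $X$, the left side of (B) is at most $e^{-\operatorname{tr}S/2}$. For the perturbed law it is therefore at most

$$\min\big\{1-\tfrac14(1-e^{-\operatorname{tr}S/2}),\ \tfrac94e^{-\operatorname{tr}S/2}\big\}\le e^{-c\operatorname{tr}S}.$$

For (D), note that

$$\varphi_\varepsilon(t)=e^{-t^2/2}+ib\nu\sum_{j=1}^k\tau_j\big(e^{-(t-j\Delta)^2/2}-e^{-(t+j\Delta)^2/2}\big).$$

The centres are at least one apart. So the integral in (D) is at most $1+kb^2\nu^2(k\Delta)^{2\beta}\le2$, times a constant depending only on $\beta$.

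Put $\mu=ab\nu^2$. Up to factors depending only on $\beta$,

$$\mu\asymp C_*^{-1-\beta}\ell^{-(3+\beta)/2}N^{-1/2}. \tag{6}$$

Multiply $\varphi_\varepsilon(t)$ by the analogous expression for $\varphi_X(t\alpha)$. For $1\le j\le k$ and $|t-j\Delta|\le1/2$, we obtain

$$-\tau_j\tau_j^0\operatorname{Re}\varphi_Y(t)\ge\mu e^{-1/4}-Cke^{-\Delta^2/128}\ge\mu/2.$$

Given an estimator in $L^2$ with Fourier transform $\hat\varphi$, let $\hat\tau_j$ be the sign of $-\tau_j^0\int_{|t-j\Delta|\le1/2}\operatorname{Re}\hat\varphi$. By Plancherel's identity, each wrong sign contributes at least $\mu^2/(8\pi)$ to the integrated square error.

Lemma B.2 shows that more than $k/4$ signs are wrong with probability at least $0.8$. With probability at least $0.64$, this happens and (A)–(D) hold. Hence $\mathcal R\ge ck\mu^2$, and (6) completes the proof. ∎

## 4. Convergence of the MISE with respect to $N$, $M$ and $J$

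Let $K$ be as in Theorem 3.6. The two bounds determine the size of the additional sample at which saturation occurs.

**Corollary 4.1.** *Let $N\to\infty$ with $\log J\le N^{o(1)}$. Then $\mathcal R(N,M,J)=N^{-1+o(1)}$ if and only if*
$$N+M\ \ge\ N^{1-o(1)}\,J\min(1,J/N)^\beta.$$

*Proof.* By Theorems 3.5 and 3.6, the first condition is equivalent to $k_*\le N^{o(1)}$. If $J\le L$, then $k_*^{2\beta+2}=NJ\delta^{2\beta}/L$, which gives the equivalence. If $J>L$, then $k_*^{2\beta+2}=N$ and both conditions fail. ∎

Ignoring factors $N^{o(1)}$, there are three regimes.

| Number of covariates | Additional observations needed for the parametric rate |
|---|---|
| $J\le N^{\beta/(\beta+1)}$ | none |
| $N^{\beta/(\beta+1)}\ll J\le N$ | $J^{\beta+1}/N^{\beta-1}$ |
| $J\ge N$ | $NJ$ |

For example, when $\beta=4$ the complete cases alone support the parametric rate up to $J=N^{4/5}$ and no further. Linearity of the regression function is therefore not enough to remove the curse of dimensionality.

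Substitution in $k_*$ also gives the whole dependence on $M$ in the last regime.

**Corollary 4.2.** *For $J\ge N$, up to powers of $\log(NJ)$, the minimax risk is*

$$\begin{cases}N^{-(2\beta+1)/(2\beta+2)},&M\le J,\\[2pt] N^{-1}(NJ/M)^{1/(2\beta+2)},&J\le M\le NJ,\\[2pt] N^{-1},&M\ge NJ.\end{cases}$$

Thus the first $J$ additional observations leave the rate unchanged. The risk then falls as $M^{-1/(2\beta+2)}$ until it reaches the saturation level found in fixed dimension in [7].

## 5. Concluding remarks

The two questions raised in [7], on the effect of dimension and on the value of additional covariate observations, have a joint answer. Dimension slows the estimation of the response density, and sufficiently many additional observations reduce its cost to logarithmic factors. They do so without making $\alpha$ estimable over the whole model. For Gaussian covariates with $J\gg N$, no consistent estimator of $\alpha$ exists even if the covariate law is known. Screening recovers $\alpha$ when the roughness of $X^T\alpha$ makes this necessary.

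We have not optimized the logarithmic factors, and the estimator uses the values of $\beta$ and $K$. It also involves exhaustive searches, so our results concern statistical possibility rather than computation. The designs in Theorem 3.6 resemble those of the continuous learning with errors problem [21]. This suggests that polynomial-time procedures may be unable to use the additional sample fully, but we have not proved such a statement.

## Appendix A. Lemmas for the covering theorem

Let $G$ be standard normal in $\mathbb R^J$. Van Handel [14, Theorem 1.1] proved that every centred 1-subgaussian vector $V$ satisfies $Ef(V)\le Ef(C_0G)$ for all convex $f$, where $C_0$ is universal. By (A), we may therefore choose $C'\ge1$, depending only on $K$, so that $Z=X^\circ/C'$ is dominated by $G/2$ in this convex order.

By (B), there is $\kappa\in(0,1]$, depending only on $K$, such that

$$E\exp(-Z^TSZ/2)\le e^{-\kappa\operatorname{tr}S}\qquad(0\preceq S\preceq I). \tag{7}$$

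Put $\gamma=\kappa/64$. In this appendix, $n$ denotes the size of a family of vectors.

**Lemma A.1.** *There is a joint law of $Z$, $G$ and a random matrix $0\preceq A\preceq I$ such that*
$$E\big[\exp(iw^TG+w^TAw/2)\,\big|\,Z\big]=e^{iw^TZ}\qquad\text{for every }w\in\mathbb R^J.$$

*Proof.* Suppose first that $Z$ takes finitely many values. By [15, Proposition 3.3], domination by $G/2$ gives a coupling in which $E[G\mid Z]=Z$ and each conditional law of $G$ has a log-concave density with respect to the standard normal law. By Caffarelli's theorem [22], each conditional law is then the image of a standard normal vector under a 1-Lipschitz map.

Let $B_t$ be a Brownian motion independent of $Z$. Itô's formula for the heat extension of this map, as in [15, Lemma 2.3], realizes the coupling as

$$G=Z+\int_0^1\sigma_t\,dB_t,\qquad\|\sigma_t\|\le1.$$

Put $A=\int_0^1\sigma_t\sigma_t^T\,dt$. The stochastic exponential of $iw^T\int\sigma_t\,dB_t$ is a bounded martingale. Its conditional mean is one, which is the required identity.

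For general $Z$, apply this to conditional expectations $Z_m$ of $Z$ on increasing finite $\sigma$-fields, chosen so that $Z_m\to Z$. These are also dominated by $G/2$. The triples $(Z_m,G_m,A_m)$ are tight. The identity, tested against bounded continuous functions of $Z_m$, passes to a weak subsequential limit. ∎

**Lemma A.2.** *For every nonzero $\Sigma\succeq0$,*
$$P\Big\{\operatorname{tr}\big(\Sigma(I-A)\big)\le\frac\kappa2\operatorname{tr}\Sigma\Big\}\le\exp\Big(-\frac{\kappa^2\operatorname{tr}\Sigma}{32\|\Sigma\|}\Big).$$

*Proof.* Let $S=\kappa\Sigma/(4\|\Sigma\|)$ and $F=S^{1/2}AS^{1/2}$. Integrating Lemma A.1 over $w\sim\mathrm N(0,S)$ gives

$$Ee^{-Z^TSZ/2}=E\Big[\det(I-F)^{-1/2}\exp\big\{-\tfrac12G^TS^{1/2}(I-F)^{-1}S^{1/2}G\big\}\Big]\ge Ee^{\operatorname{tr}(SA)/2-V},$$

where $V=G^TSG/(2-\kappa/2)$. The inequality $-\log(1-x)\le x/(1-x)$ gives

$$Ee^V\le\exp\{\operatorname{tr}S/(2-\kappa)\}\le\exp\{(1+\kappa)\operatorname{tr}S/2\}.$$

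By (7) and the Cauchy–Schwarz inequality, $Ee^{\operatorname{tr}(SA)/4}\le e^{(1-\kappa)\operatorname{tr}S/4}$. Markov's inequality now gives $P\{\operatorname{tr}(SA)\ge(1-\kappa/2)\operatorname{tr}S\}\le e^{-\kappa\operatorname{tr}S/8}$, which is the assertion. ∎

The next lemma uses entropy as a potential, in the spirit of the conditioning arguments in [23].

**Lemma A.3.** *Let $v_1,\dots,v_n$ be unit vectors in $\mathbb R^D$, and let $\lambda>0$. There is a set $S$ of at least $nD^{-\lambda}$ indices such that, for $j$ uniform on $S$,*
$$P\{v_j^TFv_j-E\,v_j^TFv_j\ge x\}\le e^{1-\lambda x^2/2}$$
*for all $x>0$ and all symmetric $F$ with $\|F\|\le1$.*

*Proof.* For nonempty $S$, let $\rho_S=|S|^{-1}\sum_{j\in S}v_jv_j^T$ and $H(S)=-\operatorname{tr}(\rho_S\log\rho_S)\in[0,\log D]$. Choose $S$ to maximize $\log|S|-\lambda H(S)$. Comparison with the full index set gives $|S|\ge nD^{-\lambda}$.

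Let $S_1\subset S$ be the event in the statement, let $p$ be its probability, and put $S_2=S\setminus S_1$. We may assume $0<p<1$. By maximality,

$$H(S)-pH(S_1)-(1-p)H(S_2)\le\frac{-p\log p-(1-p)\log(1-p)}{\lambda}\le\frac{p\log(e/p)}\lambda.$$

The left side equals $p\,\mathsf D(\rho_{S_1},\rho_S)+(1-p)\,\mathsf D(\rho_{S_2},\rho_S)$, where $\mathsf D(\rho,\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. The quantum Pinsker inequality states that $\mathsf D(\rho,\sigma)\ge\|\rho-\sigma\|_1^2/2$. Since $\|\rho_{S_1}-\rho_S\|_1\ge\operatorname{tr}F(\rho_{S_1}-\rho_S)\ge x$, we obtain $\lambda x^2/2\le\log(e/p)$. ∎

The following is an adaptation of the proof of the quantum leftover hash lemma [24].

**Lemma A.4.** *Let $v_1,\dots,v_n$ be unit vectors in $\mathbb R^D$. Let $z_1,\dots,z_n$ be complex random variables with $|z_j|=1$ and $|Ez_j\bar z_l|\le\theta$ for $j\ne l$. Then*
$$E\Big\|\frac1n\sum_jz_jv_jv_j^T\Big\|_1\le\sqrt{\theta+D/n}.$$

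*Proof.* Work on the span of the $v_j$, where $\rho=n^{-1}\sum_jv_jv_j^T$ is invertible and has trace one. By Hölder's inequality for Schatten norms, the trace norm of any matrix $F$ is at most the Frobenius norm of $\rho^{-1/4}F\rho^{-1/4}$. For the matrix in the statement, the square of this Frobenius norm is

$$\sum_{j,l}z_j\bar z_lp_{jl},\qquad p_{jl}=n^{-2}(v_j^T\rho^{-1/2}v_l)^2.$$

We have $\sum_{j,l}p_{jl}=\operatorname{tr}\rho=1$ and $\sum_jp_{jj}\le n^{-2}\sum_jv_j^T\rho^{-1}v_j\le D/n$. Take expectations and apply Jensen's inequality. ∎

**Lemma A.5.** *Let $r\ge1$ and $w\in\mathbb R^J$. Suppose that $u_1,\dots,u_n\in\mathbb R^J$ satisfy $1-\gamma\le|u_j|^2\le1$, and $u_j^Tu_l\le\gamma$ for $j\ne l$. If $n\ge(J+2)^{Cr^2}$, then*
$$\min_j|\varphi_Z(w+ru_j)|\le8e^{-\gamma r^2}.$$

*Proof.* Put $q_j=u_j^TAu_j\in[0,1]$. By Lemma A.1,

$$\varphi_Z(w+ru_j)=E\big[e^{iw^TZ}\,e^{iru_j^TG}\,e^{r^2q_j/2}\big]. \tag{8}$$

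We first show that $q_j$ is rarely close to one. We then represent the last factor in (8) by a matrix of controlled norm and dimension, and use the near orthogonality of the middle factors.

*Passing to a subfamily.* Let $\lambda=704r^2/\kappa^2$ and $m=\lceil C''r^2\rceil$, with $C''$ chosen below. Put $\bar u_j=(u_j,\sqrt{1-|u_j|^2})\in\mathbb R^{J+1}$. Apply Lemma A.3 to the unit vectors $(\bar u_j,1)/\sqrt2$. If $C$ is large enough, the resulting set has $|S|\ge(J+1)^me^{r^2}\ge4$.

Let $j$ be uniform on $S$ and independent of $(Z,G,A)$, and let $\Sigma$ be the covariance matrix of $u_j$. For a unit vector $e$, the linear form $e^Tu_j$ is a quadratic form of norm one in $(\bar u_j,1)/\sqrt2$. Integrating both tails in Lemma A.3 gives $\|\Sigma\|\le11/\lambda$. Moreover,

$$\operatorname{tr}\Sigma=E|u_j|^2-|Eu_j|^2\ge1-2\gamma-|S|^{-1}\ge1/2.$$

By Lemma A.2, outside an event of probability $e^{-r^2}$ we have

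$$E[u_j^T(I-A)u_j\mid A]\ge\operatorname{tr}\big(\Sigma(I-A)\big)>\kappa/4.$$

For such $A$, Lemma A.3 bounds the conditional probability that $u_j^T(I-A)u_j\le\kappa/8$ by $e^{1-\lambda\kappa^2/512}$. Since $\kappa/8=8\gamma$, it follows that

$$P\{q_j>1-8\gamma\}\le4e^{-r^2}. \tag{9}$$

*Polynomial approximation.* Write the Taylor polynomial of $e^{r^2q/2}$ in the Bernstein basis:

$$\sum_{l=0}^m\frac{(r^2q/2)^l}{l!}=\sum_{s=0}^mb_s\binom msq^s(1-q)^{m-s},\qquad b_s=\sum_{l=0}^s\frac{(r^2/2)^l}{l!}\frac{\binom sl}{\binom ml}.$$

Since $\binom sl/\binom ml\le(s/m)^l$, we have $0\le b_s\le e^{r^2s/(2m)}$. Let $p(q)$ be the part of the Bernstein sum with $s\le(1-4\gamma)m$. Then $0\le p(q)\le e^{r^2q/2}$ on $[0,1]$.

For $q\le1-8\gamma$, Hoeffding's inequality for the binomial law and Taylor's theorem give

$$e^{r^2q/2}-p(q)\le e^{r^2/2}\Big(e^{-32\gamma^2m}+\frac{(r^2/2)^{m+1}}{(m+1)!}\Big)\le2e^{-r^2/2},$$

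provided $C''$ is large in terms of $\gamma$. Together with (9), this yields

$$E|e^{r^2q_j/2}-p(q_j)|\le6e^{-r^2/2}. \tag{10}$$

*Matrix representation.* On $\mathbb R^{J+1}$, let $A_1=A\oplus0$ and $A_0=I-A_1$. The matrices $A_{x_1}\otimes\dots\otimes A_{x_m}$, for $x\in\{0,1\}^m$, are positive semidefinite and sum to the identity. With $s(x)=\sum_ix_i$, define

$$\Lambda=\sum_{x:\ s(x)\le(1-4\gamma)m}b_{s(x)}\,A_{x_1}\otimes\dots\otimes A_{x_m}.$$

Then $\|\Lambda\|\le e^{(1-4\gamma)r^2/2}$, and $p(q_j)=v_j^T\Lambda v_j$ for the unit vectors $v_j=\bar u_j^{\otimes m}$.

Choose constants $c_j$ of modulus one with $c_j\varphi_Z(w+ru_j)\ge0$, and put $z_j=c_je^{iru_j^TG}$. For $j\ne l$,

$$|Ez_j\bar z_l|=e^{-r^2|u_j-u_l|^2/2}\le e^{-(1-2\gamma)r^2}.$$

The inequality $|\operatorname{tr}(\Lambda F)|\le\|\Lambda\|\|F\|_1$ holds for every outcome, so the dependence between $\Lambda$ and $G$ causes no difficulty. By (8), (10) and Lemma A.4,

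$$\begin{aligned}\frac1{|S|}\sum_{j\in S}|\varphi_Z(w+ru_j)|&\le6e^{-r^2/2}+e^{(1-4\gamma)r^2/2}\,E\Big\|\frac1{|S|}\sum_{j\in S}z_jv_jv_j^T\Big\|_1\\&\le6e^{-r^2/2}+e^{(1-4\gamma)r^2/2}\sqrt{e^{-(1-2\gamma)r^2}+e^{-r^2}}\\&\le8e^{-\gamma r^2}.\end{aligned}$$

The minimum is at most this average. ∎

## Appendix B. Lemmas for the lower bound

For numbers $z_i$ and an index set $I$, write $z_I=\prod_{i\in I}z_i$.

**Lemma B.1.** *If $z_1,z_2,\dots$ are finitely many independent real random variables with $\sum_i(|Ez_i|+Ez_i^2)\le V$, then for every integer $m\ge0$,*
$$E\Big|\prod_i(1+z_i)-\sum_{|I|\le m}z_I\Big|\le2^{-m}e^{2V}.$$

*Proof.* For complex $u$ with $|u|=2$, independence gives $E|\prod_i(1+uz_i)|^2\le e^{4V}$. By Cauchy's integral formula, the coefficient $\sum_{|I|=j}z_I$ of $u^j$ has $L^2$ norm at most $2^{-j}e^{2V}$. Sum over $j>m$. ∎

**Lemma B.2.** *Under the prior in the proof of Theorem 3.6, every estimator of $\tau$ makes more than $k/4$ sign errors with probability at least $0.8$.*

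*Proof.* Let $P_\tau$ be the joint law of $\alpha$ and the data, given $\tau$. Let $Q$ be the corresponding law when $a=b=0$. Then $dP_\tau/dQ=\prod_{i\le L}(1+g_i)$, where

$$1+g_i=\{1+a\phi_{\tau^0}(\alpha^TX_i)\}\{1+b\phi_\tau(Y_i-\alpha^TX_i)\},$$

and the second factor is omitted for $i>N$. The likelihood ratio of the data is

$$p_\tau=E_Q\Big[\prod_i(1+g_i)\ \Big|\ \text{data}\Big].$$

We show that $p_\tau$ is close to a function of the responses alone.

*Moment bounds.* Let $m=\lfloor J/(64\ell)\rfloor$, so that $m\ge k$. Under $Q$ and given $\alpha$, the $g_i$ are independent with mean zero, and

$$\sum_iE_Q[g_i^2\mid\alpha]\le La^2+Nb^2\le\frac{2J}{C_*^2\ell}\le\frac m{100}. \tag{11}$$

Here we used $b\le\Delta^{-1}$, which holds because $\beta\ge1$.

With $Y_i$ held fixed, $g_i$ is a trigonometric polynomial in $\Delta\alpha^TX_i$ bounded by $5/4$. Thus

$$g_i=\sum_{|l|\le2k}g_{i,l}\,e^{il\Delta\alpha^TX_i},\qquad|g_{i,l}|\le5/4,$$

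where the coefficients do not involve $\alpha$. The constant coefficient is

$$h_i=g_{i,0}=-2\mu\sum_{j=1}^k\tau_j\tau_j^0\cos(j\Delta Y_i)\quad(i\le N),\qquad h_i=0\quad(i>N).$$

By (6), $|h_i|<1$. Under $Q$ and given $\alpha$, the responses are independent $\mathrm N(0,1+|\alpha|^2)$ variables. Put $\bar h=E_Q[h_1\mid\alpha]$. For large $C_*$, and uniformly in $\alpha$,

$$N|\bar h|\le2N\mu ke^{-\Delta^2/2}\le0.01,\qquad NE_Q[h_1^2\mid\alpha]\le8N\mu^2k\le k/1000. \tag{12}$$

So Lemma B.1 applies conditionally, with $V=m/100$, both to $(g_i)$ and to any subfamily of $(h_i)$.

*Averaging over the posterior.* Let $\mathbf X$ be the $N\times J$ design matrix of the complete cases. Let $\mathcal E$ be the event that $\|\mathbf X\|^2\le5(N+J)$, and that

$$\Big|\sum_{i\le L}n_iX_i\Big|^2\ge\frac J4|\mathbf n|^2$$

for every $\mathbf n\in\mathbb R^L$ with at most $m$ nonzero entries. The standard singular value bounds for Gaussian matrices give

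$$Q(\mathcal E^c)\le e^{-J/2}+L^me^{-J/32}\le2e^{-J/64}.$$

By (11) and the Cauchy–Schwarz inequality, $P_\tau(\mathcal E^c)\le(2e^{m/100-J/64})^{1/2}\le0.01$.

Under $Q$, the posterior of $\alpha$ is normal with covariance $\{100(N+J)I+\mathbf X^T\mathbf X\}^{-1}$. Also $J/(N+J)\ge\delta^2/2$. On $\mathcal E$, every integer vector $\mathbf n$ with $s\le m$ nonzero entries therefore satisfies

$$\Big|E_Q\Big[\exp\Big(i\Delta\alpha^T\sum_jn_jX_j\Big)\ \Big|\ \text{data}\Big]\Big|\le e^{-C_*^2\ell s/1680}. \tag{13}$$

Now expand

$$\sum_{|I|\le m}g_I=\sum_{\mathbf n}H_{\mathbf n}\exp\Big(i\Delta\alpha^T\sum_jn_jX_j\Big)\prod_{j:\,n_j\ne0}g_{j,n_j}.$$

The sum is over $\mathbf n\in\{-2k,\dots,2k\}^L$ with support of size $s\le m$. The coefficient $H_{\mathbf n}$ is the sum of $h_I$ over sets $I$ of size at most $m-s$ that avoid this support, and it depends only on the data. Lemma B.1 and (12) give

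$$E_Q|H_{\mathbf n}|\le2+2^{s-m}e^{m/50}\le2^{s+1}\qquad(s\ge1).$$

At most $(4kL)^s$ vectors have support of size $s$. By (13), the posterior means of all terms with $\mathbf n\ne0$, restricted to $\mathcal E$, have total $L^1(Q)$ norm at most

$$\sum_{s\ge1}(5kL)^s\,2^{s+1}e^{-C_*^2\ell s/1680}\le0.01.$$

By Lemma B.1, truncating $\prod_i(1+g_i)$ at order $m$ costs at most $2^{-m}e^{m/50}$ in $L^1(Q)$. So does replacing $H_0$ by $\prod_i(1+h_i)$. Hence

$$E_Q\Big[\mathbf 1_{\mathcal E}\,\Big|p_\tau-\prod_{i\le N}(1+h_i)\Big|\Big]\le0.02. \tag{14}$$

*Fano's inequality.* Let $Q_\tau$ be the probability measure with density $\prod_{i\le N}\{(1+h_i)/(1+\bar h)\}$ with respect to $Q$. By (12) and (14), every event $F$ determined by the data satisfies

$$P_\tau(F)\le0.03+1.02\,Q_\tau(F).$$

By (12), the Kullback–Leibler divergence of $Q_\tau$ from $Q$ is at most $k/500$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $2e^{-k/8}$ of $\Theta$. Fano's inequality therefore bounds the average $Q_\tau$-probability of at most $k/4$ errors by

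$$\frac{k/500+\log2}{k/8-\log2}\le0.1.$$

The corresponding average $P_\tau$-probability is at most $0.03+0.102<0.2$. ∎
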